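\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lh}{\widehat L}

\title{An Anisotropic Analysis of the LoRA Landscape\\ with Matching Bounds on the Adapter Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must the rank of a LoRA adapter be before fine-tuning has no spurious local minima? Guarantees based on restricted isometry ask for a rank quadratic in the condition number of the loss, so they deteriorate quickly when the activations are anisotropic. We measure curvature relative to a Kronecker metric instead. This separates the condition number $\chi$ of the metric from the residual condition number $\kappa$ of the loss. For a regularized optimum of rank $r_\star\ge2$, we prove that the worst-case rank threshold is
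\[
\Theta\bigl(r_\star\,[\,1+\log^2\chi+(\kappa-1)^2\chi\,]\bigr),
\]
whereas the sharp isotropic theory gives the upper bound $r_\star(\kappa\chi-1)^2/4$. When the last term dominates, we also determine the leading constant. The guarantee covers ordinary weight decay, every balancing weight, and joint adaptation of any number of layers. For two-layer linear networks with weight decay, the worst-case width is of order $r_\star\log^2\chi$, where $\chi$ is the condition number of the input covariance.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) fine-tunes a frozen weight matrix through an update $M=UV^\top$ whose factors have $r$ columns \citep{hu}. With weight decay on the factors, the natural target is a minimizer $M_\star$ of the loss plus a nuclear-norm penalty. An adapter can represent this target once $r\ge r_\star=\rank M_\star$, but the factorized objective may still have spurious local minima. How much additional rank removes them, and how does the answer depend on the data?

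\citet{source} address this question through the LoRA-RIP constant $\delta$, or equivalently the restricted condition number $\kappa_F=(1+\delta)/(1-\delta)$ of the loss in the Frobenius norm. For one adapted matrix, their main theorem states that every second-order stationary point (SOSP) is globally optimal if $r/r_\star>(\kappa_F-1)^2$. The best possible condition in terms of $\kappa_F$ is
\begin{equation}\label{eq:iso}
r/r_\star>(\kappa_F-1)^2/4;
\end{equation}
see \citet{mz} and \citet{opy}. Further progress for this objective therefore has to use more than $\kappa_F$.

The Hessian with respect to a weight matrix has more structure to offer. It is commonly approximated by a Kronecker product of an output-side matrix and the second moment of the activations \citep{kfac}, and for least squares this is exact. The number $\kappa_F$ includes all the ill-conditioning of these two factors. Without weight decay, one could remove it by a change of variables in $U$ and $V$. Weight decay breaks this invariance: it balances the factors in the Euclidean metric, while the loss is well conditioned in another one. This paper determines the cost of the mismatch.

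\paragraph{Main Contributions:}
\begin{itemize}
\item We prove that a rank of order $r_\star[1+\log^2\chi+(\kappa-1)^2\chi]$ makes every SOSP globally optimal (Theorem~\ref{thm:main}). The dependence on $\chi$ drops from quadratic to linear in general, and to polylogarithmic when the Hessian is exactly Kronecker. The theorem holds for jointly trained layers, with no dependence on their number. With one layer and the identity metric it gives \eqref{eq:iso}, so it contains the theorem of \citet{source}.
\item We construct spurious local minima showing that both terms are necessary (Theorem~\ref{thm:lower}). For fixed $\kappa>1$ and $\chi\to\infty$, the threshold is $(1+o(1))\,r_\star(\kappa-1)^2\chi/16$.
\end{itemize}

\section{Related Work}

\paragraph{LoRA theory.}
\citet{jang} exclude spurious minima of a linearized and generically perturbed objective at a rank of order the square root of the sample size. \citet{kim} use restricted strong convexity and smoothness, allow several layers, and obtain global optimality when the condition number is below $2$. Our setting is that of \citet{source}, including their curvature assumption along a segment. They list the joint multi-layer version of their theorem as future work. Kronecker curvature models have been used to design LoRA algorithms, for example by \citet{zp}.

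\paragraph{Low-rank optimization.}
The threshold \eqref{eq:iso} originates with \citet{z1,z2} for symmetric factorizations. The closest results to ours are the sharp isotropic analyses of the weight-decay objective by \citet{opy} and \citet{mz}. \citet{mcrae} weakens the upper isometry assumption by imposing it only on a subspace. We borrow Zhang's rank-one Hessian test directions, and our first counterexample is an anisotropic version of one in \citet{z1} and \citet[Example~2]{mz}. Unregularized two-layer linear networks have no spurious minima, however ill-conditioned the inputs are \citep{bh,zsew}. Our second counterexample shows that weight decay changes this, even above the rank of the solution.

\paragraph{Lyapunov equations.}
Solutions of Lyapunov equations with a low-rank right-hand side have rapidly decaying singular values, because Cauchy kernels have good low-rank approximations \citep{penzl,bt}. We apply this idea to the first-order conditions of LoRA, which behave like a perturbed Lyapunov inequality.

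\section{Preliminaries}

\paragraph{Multi-layer LoRA fine-tuning.}
Let $\Lh$ be a $C^2$ function of a tuple $\mathbf M=(M_1,\dots,M_N)$ of rectangular updates. Write $M_\ell=U_\ell V_\ell^\top$, where both factors have $r_\ell$ columns. For $\lambda>0$ and $\mu\ge0$, the objective is
\begin{equation}\label{eq:h}
h_{\mu,\lambda}=\Lh(\mathbf M)+\sum_{\ell=1}^N\Bigl[\frac\mu4\|U_\ell^\top U_\ell-V_\ell^\top V_\ell\|_F^2+\frac\lambda2\bigl(\|U_\ell\|_F^2+\|V_\ell\|_F^2\bigr)\Bigr].
\end{equation}
Standard LoRA is the case $\mu=0$. An SOSP is a point with zero gradient and positive semidefinite Hessian. A local minimum is spurious if it is not global. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $(U;V)$ for vertical stacking. Logarithms are natural.

\paragraph{A low-rank target.}
Let $F_\lambda(\mathbf M)=\Lh(\mathbf M)+\lambda\sum_\ell\|M_\ell\|_*$. Then $h_{\mu,\lambda}\ge F_\lambda(\mathbf M)$, with equality when all factors are balanced, that is, $U_\ell^\top U_\ell=V_\ell^\top V_\ell$.

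\begin{assumption}[Low-rank global minimizer]\label{as:target}
$F_\lambda$ has a global minimizer $\mathbf M_\star$ with $\rank M_{\star,\ell}\le r_{\star,\ell}$, where $1\le r_{\star,\ell}\le r_\ell$ for every $\ell$.
\end{assumption}

\section{Kronecker LoRA-RIP and Rank Thresholds}

\subsection{Definition of Kronecker LoRA-RIP}

Choose positive definite matrices $A_\ell,B_\ell$, and give the updates of layer $\ell$ the inner product
\[
\ip{H}{H'}_\otimes=\tr(H^\top A_\ell H'B_\ell).
\]
Its \emph{anisotropy} is $\chi_\ell=\cond(A_\ell)\cond(B_\ell)$. These matrices enter only the analysis, and the objective is unchanged.

\begin{assumption}[Kronecker LoRA-RIP]\label{as:rip}
For the candidate update $\mathbf M$, there are $0<\alpha\le\beta$ such that
\begin{equation}\label{eq:rip}
\alpha\sum_\ell\|H_\ell\|_\otimes^2\le\nabla^2\Lh\bigl(\mathbf M_\star+t(\mathbf M-\mathbf M_\star)\bigr)[\mathbf H,\mathbf H]\le\beta\sum_\ell\|H_\ell\|_\otimes^2
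\end{equation}
for all $t\in[0,1]$ and all $\mathbf H$ with $\rank H_\ell\le r_\ell+r_{\star,\ell}$. We call $\kappa=\beta/\alpha$ the \emph{residual condition number}.
\end{assumption}

With one layer and identity matrices, this is the assumption of \citet{source}. With one layer and a general metric, it implies $\chi/\kappa\le\kappa_F\le\kappa\chi$, because the extreme directions of the metric have rank one.

\subsection{Main Landscape Results}

The proof compares two estimates on the size $s$ of the weakest component of a nonoptimal SOSP. The second-order condition says that $s$ cannot be small, since otherwise that component could be rotated toward the missing part of the target. Anisotropy weakens this estimate by the factor
\[
\tau=\frac{\chi+1}{2\sqrt\chi}.
\]
The first-order condition says that $s$ must be small. To show this, we sort the adapter directions into $\nu$ bands according to their imbalance in the Kronecker metric. In each band we discard a Krylov space of dimension at most $mr_\star$ generated by the target. Up to an error exponentially small in $m$, the remaining components are bounded in proportion to $\kappa-1$.

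To state the outcome, put
\[
T(\kappa,\chi)=\frac{(\kappa-1)^2\tau^2}{4}=\frac{(\kappa-1)^2(\chi+1)^2}{16\chi}.
\]
Define $\rho(\kappa,1)=T(\kappa,1)=(\kappa-1)^2/4$ and, for $\chi>1$,
\begin{equation}\label{eq:rho}
\rho(\kappa,\chi)=\min_{\nu,m\in\{1,2,\dots\}}\Bigl\{\nu m+\frac{\tau^2}{4}\cosh^2\Bigl(\frac w2\Bigr)(\kappa-1+\varepsilon\kappa)^2\Bigr\},
\end{equation}
where
\begin{equation}\label{eq:weps}
w=\frac{\log\chi}{2\nu},\qquad\varepsilon=\sinh(w)\tanh^{2m-2}(w/2).
\end{equation}

\begin{theorem}[Global optimality of SOSPs]\label{thm:main}
Let $\lambda>0$ and $\mu\ge0$, and suppose Assumption~\ref{as:target} holds. Consider an SOSP of $h_{\mu,\lambda}$ whose product $\mathbf M$ satisfies Assumption~\ref{as:rip}. If
\[
r_\ell/r_{\star,\ell}>\rho(\kappa,\chi_\ell)\qquad\text{for every }\ell,
\]
then $\mathbf M=\mathbf M_\star$ and the SOSP is a global minimum. Moreover, for every $\eta\in(0,1]$,
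\begin{equation}\label{eq:closed}
\rho(\kappa,\chi)\le(1+\eta)\,T(\kappa,\chi)+\Bigl(1+\frac{\log\chi}{\sqrt\eta}\Bigr)\Bigl(4+\frac{\log\chi}5\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Neither term of \eqref{eq:closed} can be removed, even if only the input side is anisotropic.

\begin{theorem}[Spurious local minima below the threshold]\label{thm:lower}
Let $\lambda>0$, $\mu\ge0$, $\kappa,\chi\ge1$ and $r\ge r_\star\ge1$. Suppose that either
\begin{enumerate}
\item[(a)] $r/r_\star<T(\kappa,\chi)$; or
\item[(b)] $r\le p\lfloor r_\star/2\rfloor$ for a positive integer $p$ with $(8p+16)^4e^{2\pi\sqrt{2p}}\le\chi$.
\end{enumerate}
Then there is a one-layer quadratic loss for which $F_\lambda$ has a unique minimizer, of rank $r_\star$, and $h_{\mu,\lambda}$ has a spurious local minimum. The loss satisfies \eqref{eq:rip} at all points and in all directions, with $A=I$, $\cond(B)\le\chi$ and $\beta/\alpha\le\kappa$. In case (b), $\alpha=\beta$.
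\end{theorem}

Let $r_{\rm crit}(r_\star,\kappa,\chi)$ be the least $r_0\ge r_\star$ with the following property. For every $r\ge r_0$, no one-layer problem has a spurious local minimum if it satisfies Assumption~\ref{as:target} and, at all candidates, Assumption~\ref{as:rip} with parameters at most $\kappa$ and $\chi$.

\begin{corollary}[The worst-case rank]\label{cor:crit}
For $r_\star\ge2$, up to universal constant factors,
\[
r_{\rm crit}\asymp r_\star\bigl[1+\log^2\chi+(\kappa-1)^2\chi\bigr].
\]
For every $r_\star\ge1$, we have $r_{\rm crit}=(1+o(1))\,r_\star T(\kappa,\chi)$ as $T(\kappa,\chi)/(1+\log^2\chi)\to\infty$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. As an example, a two-layer linear network with loss $\frac12\mathbb E|UV^\top a-y|^2$ has $\kappa=1$ for $A=I$ and $B=\mathbb E[aa^\top]\succ0$. With weight decay, a width $O(r_\star(1+\log^2\cond B))$ therefore suffices. The instances in case (b) are of this form, so the order is optimal. Table~\ref{tab} compares the sufficient conditions numerically.

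\begin{table}[ht]
\centering\small
\caption{Sufficient values of $r/r_\star$ at $\chi=10^4$. The earlier bounds are rounded and evaluated at $\kappa_F=\chi/\kappa$, the value most favorable to them.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\kappa$&\citet{source}&Sharp isotropic \eqref{eq:iso}&Theorem~\ref{thm:main}&$(\nu,m)$&Lower bound $T$\\
\midrule
1&$1.0\times10^8$&$2.5\times10^7$&17&$(5,3)$&0\\
2&$2.5\times10^7$&$6.2\times10^6$&686&$(16,2)$&625\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for Data Selection}

\citet{source} bound the cross-entropy curvature using a coverage floor $c$, a coverage ceiling $C$, and softmax weights $\omega^\pm$. For affine logits their certificate is $\kappa_F\le(\omega^+/\omega^-)(C/c)$, in which the two ratios play the same role. Theorem~\ref{thm:main} separates them.

Consider a finite data set with $K$ classes and logits $z_x(M)=z_x(0)+W_{\rm out}Ma_x$, where $W_{\rm out}$ is frozen. Let $\Lh$ be the cross-entropy loss and $P_0=I-\mathbf1\mathbf1^\top/K$. Suppose that
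\[
A=W_{\rm out}^\top P_0W_{\rm out}\succ0,\qquad B=\mathbb E_x[a_xa_x^\top]\succ0.
\]
The coverage of a direction $H$ is then $\mathbb E_x|P_0W_{\rm out}Ha_x|^2=\|H\|_\otimes^2$, so $C/c=\chi$. Let $\omega^-$ and $\omega^+$ be the extreme values of $\nabla^2\Lh(M)[H,H]/\|H\|_\otimes^2$ over $\|M\|_*\le\Lh(0)/\lambda$ and $1\le\rank H\le r+r_\star$.

\begin{corollary}[Coverage enters linearly]\label{cor:ce}
In this model $0<\omega^-\le\omega^+<\infty$. Under Assumption~\ref{as:target}, every SOSP of $h_{\mu,\lambda}$ is globally optimal if $r/r_\star>\rho(\omega^+/\omega^-,\,C/c)$.
\end{corollary}

The proof is in Appendix~\ref{app:ce}. The sufficient rank is quadratic in the spread of the softmax weights, but only linear in the coverage ratio. When both ratios are large, halving the first reduces the bound by a factor of about four, and halving the second by a factor of about two.

\section{Conclusion}

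Ill-conditioning explained by a Kronecker metric costs much less adapter rank than general ill-conditioning. The worst-case cost is $\log^2\chi$ for an exactly Kronecker Hessian, and a residual condition number $\kappa$ adds a term of order $(\kappa-1)^2\chi$. The optimal constant in front of $\log^2\chi$ remains open.

\appendix
\section{Appendix Overview}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:main}. Its two main estimates are Lemmas~\ref{lem:second} and~\ref{lem:bands}. Appendix~\ref{app:lower} gives the counterexamples, Appendix~\ref{app:ce} treats cross-entropy, and Appendix~\ref{app:lim} states the limitations.

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:upper}

Fix an SOSP satisfying Assumption~\ref{as:rip} with $\mathbf M\ne\mathbf M_\star$. We show that some layer has $r_\ell/r_{\star,\ell}\le\rho(\kappa,\chi_\ell)$.

\subsection{Reduction to one layer}

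Restrict the columns of $U_\ell$ to the space $\col(U_\ell)+\col(M_{\star,\ell})$ at the given point, and those of $V_\ell$ to $\col(V_\ell)+\col(M_{\star,\ell}^\top)$. Use orthonormal coordinates on these spaces. The point remains an SOSP and $\mathbf M_\star$ remains optimal. The compressions of $A_\ell,B_\ell$ have no larger condition numbers, and below we use $\chi_\ell$ only as an upper bound. All matrices in layer $\ell$ now have at most $r_\ell+r_{\star,\ell}$ rows and columns, so \eqref{eq:rip} holds in every direction.

In each layer, with the index suppressed, let $G$ and $G_\star$ be the partial gradients of $\Lh$ at $\mathbf M$ and $\mathbf M_\star$. Put
\[
\Delta=M-M_\star,\qquad D=G-G_\star,\qquad\widehat D=A^{-1}DB^{-1},\qquad e=\ip D\Delta=\ip{\widehat D}\Delta_\otimes.
\]
The Hessian averaged over the segment defines a $\otimes$-self-adjoint operator $\mathcal H$ with spectrum in $[\alpha,\beta]$. It maps $(\Delta_\ell)_\ell$ to $(\widehat D_\ell)_\ell$. Since $(\mathcal H-\alpha)(\mathcal H-\beta)\preceq0$, we have the usual co-coercivity inequality
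\[
\sum_\ell\bigl[\|\widehat D_\ell\|_\otimes^2+\alpha\beta\|\Delta_\ell\|_\otimes^2-(\alpha+\beta)e_\ell\bigr]\le0.
\]
Terms with $\Delta_\ell=0$ are nonnegative. Hence some layer satisfies
\begin{equation}\label{eq:coco}
\Delta\ne0,\qquad\|\widehat D\|_\otimes^2+\alpha\beta\|\Delta\|_\otimes^2\le(\alpha+\beta)e.
\end{equation}
We work in this layer from now on. Inserting $\|\widehat D\|_\otimes\ge|e|/\|\Delta\|_\otimes$ shows that $e/\|\Delta\|_\otimes^2\in[\alpha,\beta]$. In particular,
\begin{equation}\label{eq:epos}
e\ge\alpha\|\Delta\|_\otimes^2>0.
\end{equation}
We write $\gamma_\pm=(\beta\pm\alpha)/(2\alpha\beta)$, so that $\gamma_+^2-\gamma_-^2=1/(\alpha\beta)$.

\subsection{Stationarity conditions}

Let $X=(U;V)$ and $S=\bigl[\begin{smallmatrix}\lambda I&G\\G^\top&\lambda I\end{smallmatrix}\bigr]$.

\begin{lemma}[The balancing term is inactive]\label{lem:bal}
At any stationary point of $h_{\mu,\lambda}$, every layer has $U^\top U=V^\top V$ and $SX=0$. At our SOSP, every $\dot X=(\dot U;\dot V)$ satisfies
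\begin{equation}\label{eq:soc}
\ip{\dot X}{S\dot X}+\beta\|\dot UV^\top+U\dot V^\top\|_\otimes^2\ge0.
\end{equation}
\end{lemma}

\begin{proof}
With $\Omega=U^\top U-V^\top V$, stationarity reads $GV+\lambda U+\mu U\Omega=0$ and $G^\top U+\lambda V-\mu V\Omega=0$. Eliminating $U^\top GV$ gives $\lambda\Omega+\mu(U^\top U\Omega+\Omega V^\top V)=0$. Pairing with $\Omega$ gives $\Omega=0$, and then $SX=0$.

Let $J=\diag(I,-I)$, so that $SJX=2\lambda JX$. Write $\dot X=\dot X_0+JX\Xi$, where $\Xi$ is symmetric and $\dot X_0$ is orthogonal to $JX\Xi'$ for all symmetric $\Xi'$. The derivative of $\Omega$ along $\dot X_0$ vanishes, so the balancing term has zero Hessian in that direction. The SOSP condition and \eqref{eq:rip} thus give \eqref{eq:soc} for $\dot X_0$. Adding $JX\Xi$ leaves $\dot UV^\top+U\dot V^\top$ unchanged and increases the first term by $2\lambda\|JX\Xi\|_F^2$.
\end{proof}

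Optimality of the target gives $\|G_\star\|_{\rm op}\le\lambda$ and $\ip{G_\star}{M_\star}=-\lambda\|M_\star\|_*$. Consider the cone $\mathcal K=\{UKV^\top:K\succeq0\}$. For $H=UKV^\top\in\mathcal K$, the factors $UK^{1/2},VK^{1/2}$ are balanced, so $\ip GH=-\lambda\tr(U^\top UK)=-\lambda\|H\|_*$. Therefore
\begin{equation}\label{eq:cone}
\ip DH\le0\qquad(H\in\mathcal K).
\end{equation}
Taking $H=M$ yields
\begin{equation}\label{eq:eup}
e\le-\ip D{M_\star}=-\ip G{M_\star}-\lambda\|M_\star\|_*.
\end{equation}
Suppose $Xc=0$ for some unit vector $c$. Then \eqref{eq:soc} with $\dot X=\xi c^\top$ and arbitrary $\xi$ gives $S\succeq0$. Thus $\|G\|_{\rm op}\le\lambda$, and \eqref{eq:eup} contradicts \eqref{eq:epos}. By balance, $U$ and $V$ therefore both have rank $r$, and
\[
s:=\min_{|c|=1}|A^{1/2}Uc|\,|B^{1/2}Vc|>0.
\]
After a common rotation of the factors, $U=P\Sigma^{1/2}$ and $V=Q\Sigma^{1/2}$, where $M=P\Sigma Q^\top$ is a compact SVD. With $P_\perp=I-PP^\top$ and $Q_\perp=I-QQ^\top$, the equation $SX=0$ becomes
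\begin{equation}\label{eq:G}
G=-\lambda PQ^\top+P_\perp GQ_\perp.
\end{equation}
Let $\mathcal T=\{\dot UV^\top+U\dot V^\top\}\supset\mathcal K$ be the tangent space. Let $y_T$ and $y_N$ be the $\otimes$-norms of the $\otimes$-orthogonal projections of $\Delta$ onto $\mathcal T$ and onto its complement.

\subsection{The second-order estimate}

\begin{lemma}[Cost of anisotropy]\label{lem:second}
With $g=\beta\tau s\sqrt{r_\star}$, we have $e\le g\,y_N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the missing part of the target.} Take a compact SVD $M_\perp=P_\perp M_\star Q_\perp=P'\Sigma'Q'^\top$, of rank at most $r_\star$. The matrices $\bar P=[P,P']$ and $\bar Q=[Q,Q']$ have orthonormal columns. Hence
\[
\|M_\star\|_*\ge\ip{\bar P\bar Q^\top}{M_\star}=\ip{PQ^\top}{M_\star}+\tr\Sigma'.
\]
With $Z=(P';Q')\Sigma'^{1/2}$, equations \eqref{eq:eup} and \eqref{eq:G} give
\[
e\le-\ip G{M_\perp}-\lambda\tr\Sigma'=-\tfrac12\ip Z{SZ}.
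\]
In particular $M_\perp\ne0$.

\emph{Step 2: rank-one tests.} Let $c$ attain the minimum defining $s$. Put $a=|A^{1/2}Uc|^2$, $b=|B^{1/2}Vc|^2$ and $\Gamma=\diag(bA,aB)$. For $\xi=(u;v)$,
\[
\|u(Vc)^\top+(Uc)v^\top\|_\otimes^2=\xi^\top\Gamma\xi+2(u^\top AUc)(v^\top BVc).
\]
If $\xi^\top\Gamma X=0$, then $b\,u^\top AUc+a\,v^\top BVc=0$, so the last term is nonpositive. For such $\xi$, \eqref{eq:soc} with $\dot X=\xi c^\top$ gives $-\xi^\top S\xi\le\beta\,\xi^\top\Gamma\xi$.

Let $A_1=b\bar P^\top A\bar P$ and $B_1=a\bar Q^\top B\bar Q$. Let $A_2,B_2,C_2$ be the Schur complements of the leading $r\times r$ blocks in $A_1$, $B_1$ and $A_1+B_1$. Project the columns of $Z$ onto the $\Gamma$-orthogonal complement of $\col X=\col(P;Q)$. This leaves $\ip Z{SZ}$ unchanged because $SX=0$. The projected columns have $\Gamma$-Gram matrix $\Sigma'^{1/2}C_2\Sigma'^{1/2}$. Consequently
\begin{equation}\label{eq:eC}
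e\le\tfrac\beta2\tr(\Sigma'C_2).
\end{equation}
Next, $\Delta+M_\perp\in\mathcal T$. So $y_N$ is the Frobenius norm of $A^{1/2}M_\perp B^{1/2}$ after projecting its columns off $\col(A^{1/2}P)$ and its rows off $\col(B^{1/2}Q)$. The projected matrices $A^{1/2}P'$ and $B^{1/2}Q'$ have Gram matrices $A_2/b$ and $B_2/a$. Since $s=\sqrt{ab}$,
\begin{equation}\label{eq:yN}
\|A_2^{1/2}\Sigma'B_2^{1/2}\|_F=s\,y_N.
\end{equation}

\emph{Step 3: comparing the Schur complements.} The quotient $\zeta^\top B_1\zeta/\zeta^\top A_1\zeta$ ranges over an interval whose endpoints have ratio at most $\chi$. It equals $1$ at $\zeta=(\Sigma^{1/2}c;0)$, where both forms equal $ab$. So there is $\sigma>0$ such that $\sigma$ and every $\sigma\pi_i$ lie in $[\chi^{-1/2},\chi^{1/2}]$, where $\pi_i$ are the eigenvalues of $A_1^{-1}B_1$. It follows that
\[
\Bigl(\sigma+\frac1{\sigma\pi_i}\Bigr)(1+\pi_i)=\sigma+\frac1\sigma+\sigma\pi_i+\frac1{\sigma\pi_i}\le4\tau.
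\]
By simultaneous diagonalization, $\sigma A_1^{-1}+\sigma^{-1}B_1^{-1}\preceq4\tau(A_1+B_1)^{-1}$. The trailing diagonal blocks give $\sigma A_2^{-1}+\sigma^{-1}B_2^{-1}\preceq4\tau C_2^{-1}$.

Set $K_1=\sigma C_2^{1/2}A_2^{-1}C_2^{1/2}$ and $K_2=\sigma^{-1}C_2^{1/2}B_2^{-1}C_2^{1/2}$. These matrices have size at most $r_\star$, and $0\preceq K_1+K_2\preceq4\tau I$. Thus
\[
\|A_2^{-1/2}C_2B_2^{-1/2}\|_F^2=\tr(K_1K_2)\le\tfrac14\|K_1+K_2\|_F^2\le4\tau^2r_\star.
\]
By Cauchy--Schwarz and \eqref{eq:yN}, $\tr(\Sigma'C_2)\le2\tau\sqrt{r_\star}\,s\,y_N$. Now use \eqref{eq:eC}.
\end{proof}

\begin{lemma}[The error along the cone]\label{lem:cone}
We have $y_T\le g/(2\alpha)$, and $\ip H\Delta_\otimes\le\gamma_-g\|H\|_\otimes$ for all $H\in\mathcal K$.
\end{lemma}

\begin{proof}
By \eqref{eq:epos} and Lemma~\ref{lem:second}, $y_N>0$ and $2\alpha y_Ty_N\le\alpha(y_T^2+y_N^2)\le gy_N$. This proves the first claim.

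For the second, we may assume $\|H\|_\otimes=1$ and $x:=\ip H\Delta_\otimes\ge0$. Put $y=\|\Delta-xH\|_\otimes\ge y_N$ and $g'=e/y\le g$. By \eqref{eq:cone}, $e\le\ip D{\Delta-xH}\le\|\widehat D\|_\otimes\,y$, so $\|\widehat D\|_\otimes\ge g'$. Then \eqref{eq:coco} gives $g'^2+\alpha\beta(x^2+y^2)\le(\alpha+\beta)g'y$. Equivalently, $x^2+(y-\gamma_+g')^2\le\gamma_-^2g'^2$. Hence $x\le\gamma_-g$.
\end{proof}

\subsection{A direction in the cone that avoids the target}

The next lemma uses only that the factors are balanced and of full rank, and that $\rank M_\star\le r_\star$.

\begin{lemma}[Banded Krylov certificate]\label{lem:bands}
Let $\chi>1$, let $\nu,m\ge1$ be integers, and define $w,\varepsilon$ by \eqref{eq:weps}. There are an integer $p\ge\max\{0,r-\nu mr_\star\}$ and a matrix $H\in\mathcal K$ such that
\[
\|H\|_\otimes\le\sqrt p,\qquad\ip H\Delta_\otimes\ge\frac{ps}{\cosh(w/2)}-\varepsilon\sqrt p\,y_T.
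\]
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} By simultaneous diagonalization, there are an invertible $W$ and $\Theta=\diag(\theta_1,\dots,\theta_r)$ with
\[
U^\top AU=W^\top\exp(\Theta)W,\qquad V^\top BV=W^\top\exp(-\Theta)W.
\]
Each $\exp(2\theta_i)$ is a value of the quotient $|A^{1/2}Uc|^2/|B^{1/2}Vc|^2$. Since $|Uc|=|Vc|$, the $\theta_i$ lie in an interval of length $\frac12\log\chi=\nu w$. Write $d_{ij}=\theta_i-\theta_j$.

For $K\in\R^{r\times r}$, put $\Lambda(K)=UW^{-1}KW^{-\top}V^\top\in\mathcal T$. Then
\[
\ip{\Lambda(K)}{\Lambda(K')}_\otimes=\sum_{i,j}\exp(d_{ij})K_{ij}K'_{ij},
\]
and $M=\Lambda(Y)$ for $Y=WW^\top\succ0$. The $\otimes$-projection of $M_\star$ onto the range of $\Lambda$ is $\Lambda(Y_\star)$, where
\[
Y_\star=\exp(-\Theta)W^{-\top}U^\top AM_\star BVW^{-1}\exp(\Theta).
\]
Thus $\rank Y_\star\le r_\star$ and $\|\Lambda(Y-Y_\star)\|_\otimes\le y_T$.

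\emph{Step 2: construction.} Divide the interval into $\nu$ pieces of length $w$, and partition the indices into the corresponding bands. For $i$ in a band with midpoint $\bar\theta$, let $z_i=\tanh(\theta_i-\bar\theta)$. Then $|z_i|\le\tanh(w/2)$. For $i,j$ in the same band,
\begin{equation}\label{eq:add}
\tanh d_{ij}=\frac{z_i-z_j}{1-z_iz_j},\qquad\sech d_{ij}=\frac{\sqrt{1-z_i^2}\sqrt{1-z_j^2}}{1-z_iz_j}.
\end{equation}
Expanding the second formula in a geometric series shows that $\sech(\theta-\theta')$ is a positive semidefinite kernel.

For a band $I$, let $Z_I=\diag(z_i)_{i\in I}$. Let $\Pi_I$ be the orthogonal projector in $\R^I$ onto the orthogonal complement of the columns of
\[
Z_I^k(Y_\star)_{II},\qquad0\le k\le m-1.
\]
Let $\Pi$ be block diagonal with these blocks. Its rank $p$ is at least $r-\nu mr_\star$. Define $K_{ij}=\Pi_{ij}\sech d_{ij}$ and $H=\Lambda(K)$. The Schur product theorem gives $K\succeq0$, so $H\in\mathcal K$. Symmetrizing in $i,j$ gives
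\[
\|H\|_\otimes^2=\sum_{i,j}\Pi_{ij}^2\sech d_{ij}\le p.
\]

\emph{Step 3: removing the target.} Since $\exp(d)\sech d=1+\tanh d$,
\[
\ip H\Delta_\otimes=\sum_{i,j}(1+\tanh d_{ij})\Pi_{ij}(Y-Y_\star)_{ij}.
\]
Only pairs within a band contribute. For these, \eqref{eq:add} gives
\[
\tanh d_{ij}=t_{ij}+(z_iz_j)^{m-1}\tanh d_{ij},\qquad t_{ij}=(z_i-z_j)\sum_{k=0}^{m-2}(z_iz_j)^k.
\]
The array $t_{ij}$ is antisymmetric, so $\sum(1+t_{ij})\Pi_{ij}Y_{ij}=\ip\Pi Y$. Also, $1+t_{ij}$ is a linear combination of monomials $z_i^kz_j^l$ with $k\le m-1$, and
\[
\sum_{i,j\in I}z_i^kz_j^l\,\Pi_{ij}(Y_\star)_{ij}=\tr\bigl(\Pi_IZ_I^k(Y_\star)_{II}Z_I^l\bigr)=0.
\]
Cauchy--Schwarz and another symmetrization bound the remainder:
\[
\bigl|\ip H\Delta_\otimes-\ip\Pi Y\bigr|\le\Bigl(\sum_{i,j}\cosh d_{ij}\,\tanh^2d_{ij}\,(z_iz_j)^{2m-2}\,\Pi_{ij}^2\Bigr)^{1/2}y_T\le\varepsilon\sqrt p\,y_T.
\]
Here we used $\cosh d\,\tanh^2d\le\sinh^2w$ for $|d|\le w$.

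\emph{Step 4: the main term.} Let $\xi$ be a unit vector supported in one band. Take $c=W^{-1}\xi/|W^{-1}\xi|$ in the definition of $s$. By the arithmetic--geometric mean inequality,
\[
s\le\frac{\bigl(\xi^\top\exp(\Theta)\xi\cdot\xi^\top\exp(-\Theta)\xi\bigr)^{1/2}}{\xi^\top Y^{-1}\xi}\le\frac{\sum_i\xi_i^2\cosh(\theta_i-\bar\theta)}{\xi^\top Y^{-1}\xi}\le\cosh(w/2)\,\xi^\top Y\xi.
\]
The range of $\Pi$ has an orthonormal basis of such vectors. Summing over it gives $\ip\Pi Y\ge ps/\cosh(w/2)$.
\end{proof}

\subsection{Completion of the proof}

\paragraph{A layer with $\chi>1$.}
Fix $\nu,m$. Lemmas~\ref{lem:cone} and~\ref{lem:bands} give
\[
\frac{ps}{\cosh(w/2)}\le\sqrt p\,g\Bigl(\gamma_-+\frac\varepsilon{2\alpha}\Bigr)=\sqrt{pr_\star}\;s\,\frac\tau2(\kappa-1+\varepsilon\kappa).
\]
Since $s>0$,
\[
r-\nu mr_\star\le p\le r_\star\frac{\tau^2}4\cosh^2(w/2)(\kappa-1+\varepsilon\kappa)^2.
\]
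Minimizing over $\nu,m$ gives $r/r_\star\le\rho(\kappa,\chi)$.

\paragraph{A layer with $\chi=1$.}
For a single layer this threshold is known \citep{opy,mz}. We derive it from \eqref{eq:coco} so that it also applies to joint adaptation. The subgradient and Eckart--Young steps follow the approach of \citet{kim}.

Absorb the scalar factors of $A$ and $B$ into $\alpha,\beta$, so that both are identity matrices and $s=\sigma_r(M)$. Take a compact SVD $-P_\perp GQ_\perp=\sum_ig_ip_iq_i^\top$, and put $R=\sum_i(g_i-\lambda)_+p_iq_i^\top$. By the dimension reduction, $\rank R\le r_\star$. Apply \eqref{eq:soc} to $(p_i;q_i)c^\top$, with $c$ attaining $s$. This gives $g_i-\lambda\le\beta s$, so $\|R\|_{\rm op}\le\beta s$.

By \eqref{eq:G}, $-(G+R)\in\lambda\partial\|M\|_*$. Monotonicity of the subdifferential gives $e\le-\ip R\Delta$. Also $-\ip DR\ge-\ip GR-\lambda\|R\|_*=\|R\|_F^2$, so $\|D\|_F\ge\|R\|_F$. Substituting in \eqref{eq:coco} and completing the square yields
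\[
\|M+\gamma_+R-M_\star\|_F^2\le\gamma_-^2\|R\|_F^2.
\]
In particular $R\ne0$. Padded with zeros, the singular values of $M+\gamma_+R$ consist of $r$ numbers that are at least $s$ and the $r_\star$ numbers $\gamma_+\sigma_i(R)\ge\sigma_i(R)/\beta$. By Eckart--Young, the left side is at least the sum of the $r$ smallest squares. Since $\sigma_i(R)/\beta\le s$, that sum is at least
\[
(r-r_\star)s^2+\|R\|_F^2/\beta^2\ge(r/r_\star)\|R\|_F^2/\beta^2.
\]
Hence $r/r_\star\le\beta^2\gamma_-^2=(\kappa-1)^2/4$.

In both cases the rank condition of the theorem is violated. Under that condition, therefore, $\mathbf M=\mathbf M_\star$. The factors are balanced by Lemma~\ref{lem:bal}, so $h_{\mu,\lambda}=F_\lambda(\mathbf M_\star)$, which is the global minimum.

\paragraph{The bound \eqref{eq:closed}.}
The case $\chi=1$ is immediate. Otherwise take $\nu=\lceil\log\chi/\sqrt\eta\rceil$ and $m=2+\lceil\frac15\log\chi\rceil$. Then $w\le\sqrt\eta/2$, so
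\[
\sinh w\le1,\qquad\tanh^2(w/2)\le\eta/16,\qquad\cosh^2(w/2)\le1+\eta/15.
\]
Since $16^{-(\log\chi)/5}\le\chi^{-1/2}\le1/\tau$, we get $\varepsilon\le\eta/(16\tau)$. By Cauchy--Schwarz,
\[
\frac{\tau^2}4(\kappa-1+\varepsilon\kappa)^2\le\Bigl[\Bigl(1+\frac\eta{16}\Bigr)\sqrt T+\frac\eta{32}\Bigr]^2\le\Bigl(1+\frac\eta6\Bigr)\Bigl(T+\frac1{32}\Bigr).
\]
The second term in \eqref{eq:rho} is thus at most $(1+\eta)T+1$. Adding $\nu m\le(1+\log\chi/\sqrt\eta)(3+\frac15\log\chi)$ proves \eqref{eq:closed}.\qed

\section{Detailed Proofs of the Lower Bounds}\label{app:lower}

\subsection{Transfer from symmetric factorizations}

Let $\mathcal Q$ be a positive definite quadratic form on square matrices, and let $M_0\succeq0$ have rank $r_\star\le r$. For $X$ with $r$ columns, put $f(X)=\frac12\mathcal Q(XX^\top-M_0)$. At a point $X_0$, let $S_0$ be the symmetric part of the Euclidean gradient of $\frac12\mathcal Q$ at $E=X_0X_0^\top-M_0$. With $H=\dot XX_0^\top+X_0\dot X^\top$,
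\begin{equation}\label{eq:sym}
\nabla f(X_0)=2S_0X_0,\qquad\nabla^2f(X_0)[\dot X,\dot X]=2\ip{\dot X}{S_0\dot X}+\mathcal Q(H).
\end{equation}

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose $X_0$ has rank $r$, $E\ne0$, $S_0X_0=0$, and the Hessian in \eqref{eq:sym} is positive whenever $H\ne0$. For small $t>0$, let
\[
\Lh(M)=\tfrac12\mathcal Q(M-tM_0)-\lambda\tr M.
\]
Then $tM_0$ is the unique minimizer of $F_\lambda$, and $h_{\mu,\lambda}$ has a spurious local minimum for every $\mu\ge0$.
\end{lemma}

\begin{proof}
The first claim follows from $\|M\|_*\ge\tr M$, with equality at $tM_0$. For the second, note that
\[
\phi_t(U,V):=t^{-2}h_{0,\lambda}(\sqrt t\,U,\sqrt t\,V)=\tfrac12\mathcal Q(UV^\top-M_0)+\frac\lambda{2t}\|U-V\|_F^2,
\]
and the minimum of $\phi_t$ is zero.

Let $\mathcal O=\{X_0O:O^\top O=I_r\}$. Since $X_0$ has full column rank, the directions with $H=0$ are exactly $X_0\Xi$ with $\Xi$ skew-symmetric. They form the tangent space of $\mathcal O$ at $X_0$. Taylor's theorem in the normal directions and rotation invariance give $f(X)>f(X_0)$ for all $X\notin\mathcal O$ near $\mathcal O$.

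Choose a compact neighborhood $\mathcal N$ of $\{(X,X):X\in\mathcal O\}$ so small that $UV^\top\ne M_0$ on $\mathcal N$ and $f(X)>f(X_0)$ whenever $(X,X)\in\partial\mathcal N$. A minimizer of $\phi_t$ over $\mathcal N$ has value at most $f(X_0)$. As $t\to0$, every limit point of such minimizers therefore has the form $(X,X)$ with $f(X)\le f(X_0)$, and so is not on $\partial\mathcal N$. For small $t$ the minimizers are thus interior. They are local minima with positive value.

The corresponding local minima of $h_{0,\lambda}$ are balanced by Lemma~\ref{lem:bal}. They remain spurious local minima after the nonnegative balancing term is added.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

The hypothesis forces $\kappa>1$. Take $A=I$ and $B=\diag(I_r,\chi I_{r_\star})$. The matrices
\[
E_1=\diag(I_r,0)/\sqrt r,\qquad E_2=\diag(0,I_{r_\star})/\sqrt{\chi r_\star}
\]
are $\otimes$-orthonormal. So the form
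\[
\mathcal Q(H)=\kappa\|H\|_\otimes^2-\frac{\kappa-1}2\ip{E_1-E_2}H_\otimes^2
\]
lies between $\|H\|_\otimes^2$ and $\kappa\|H\|_\otimes^2$. Let $M_0=(\kappa+1)E_2$ and $X_0=(\sqrt\sigma I_r;0)$, where $\sigma=(\kappa-1)/\sqrt r$. Then $E=(\kappa-1)E_1-(\kappa+1)E_2$. The $\otimes$-gradient of $\frac12\mathcal Q$ at $E$ is $\kappa E-\kappa(\kappa-1)(E_1-E_2)=-2\kappa E_2$. Hence
\[
S_0=-2\kappa\sqrt{\chi/r_\star}\,\diag(0,I),\qquad S_0X_0=0.
\]
For $\dot X=(\dot X_1;\dot X_2)$, the Hessian in \eqref{eq:sym} is at least
\[
\sigma\|\dot X_1+\dot X_1^\top\|_F^2+\kappa\bigl[\sigma(1+\chi)-4\sqrt{\chi/r_\star}\bigr]\|\dot X_2\|_F^2.
\]
The bracket is positive exactly when $r/r_\star<T(\kappa,\chi)$. Lemma~\ref{lem:transfer} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We take $A=I$, $B=\diag(e^{2\theta_i})$ and $\mathcal Q=\|\cdot\|_\otimes^2$. Substitute $B^{-1/4}X$ for $X$ and $B^{-1/4}M_0B^{-1/4}$ for $M_0$. On symmetric matrices, the form becomes
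\[
\mathcal Q(H)=\sum_{i,j}\cosh(\theta_i-\theta_j)H_{ij}^2.
\]
The hypotheses of Lemma~\ref{lem:transfer} are invariant under this substitution, so we verify them for the new form. With $\mathcal S_{ij}=\sech(\theta_i-\theta_j)$, the relation between error and gradient is $E=\mathcal S\circ S_0$. We choose $S_0$ first, and recover $X_0$ and $M_0$ from it.

\paragraph{Parameters.}
Put
\[
n=p+2,\qquad\delta_0=\pi/\sqrt{2p},\qquad\varsigma=e^{-\pi\sqrt{p/2}},\qquad g_0=\log(16n^2/\varsigma).
\]
Each coordinate will be \emph{inner} or \emph{outer}. Inner coordinates have $\theta\in\{0,\delta_0,\dots,(p-1)\delta_0\}$. Outer coordinates have $\theta=p\delta_0+g_0$ or $\theta=p\delta_0+g_0+\log4$. Thus
\[
\cond B\le e^{2(p\delta_0+g_0+\log4)}=(8n)^4e^{2\pi\sqrt{2p}}\le\chi.
\]
The Fourier transform of $\sech x$ is $\pi\sech(\pi\xi/2)>0$, so $\mathcal S\succeq0$. Poisson summation gives, for $|\omega|\le\pi$,
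\[
\sum_{k\in\mathbb Z}\sech(k\delta_0)e^{ik\omega}=\frac\pi{\delta_0}\sum_{j\in\mathbb Z}\sech\frac{\pi(\omega+2\pi j)}{2\delta_0}\ge e^{-\pi^2/(2\delta_0)}=\varsigma.
\]
Therefore every finite Toeplitz matrix $[\sech((i-j)\delta_0)]$ is at least $\varsigma I$.

\paragraph{One block.}
For $1\le k\le p$, take inner coordinates with $\theta=0,\delta_0,\dots,(k-1)\delta_0$, and one outer coordinate of each kind. Set
\[
u=(\mathbf1_k;1;-1),\qquad v=(0_k;1;1),\qquad S_0=uu^\top-2n^2vv^\top,\qquad E=\mathcal S\circ S_0.
\]
The inner principal block of $E$ is at least $\varsigma I$.

We claim that $E$ is negative definite on the span of $u$ and $v$. The matrix $\mathcal S\circ uu^\top$ is positive semidefinite with trace at most $n$. The matrix $\mathcal S\circ vv^\top$ is supported on the outer coordinates, where it is at least $\frac12I$ because $\sech(\log4)<\frac12$. The outer part of $\xi=au+bv$ has squared norm $2a^2+2b^2\ge2|\xi|^2/n$. Hence $\xi^\top E\xi\le n|\xi|^2-2n|\xi|^2$, which proves the claim.

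So $E$ has exactly $k$ positive and two negative eigenvalues. With $W=[u,v]$, define
\[
M_0=-EW(W^\top EW)^{-1}W^\top E.
\]
This matrix is positive semidefinite of rank two, and $(E+M_0)W=0$. In a basis beginning with $u,v$, the only nonzero block of the form $E+M_0$ is the Schur complement of $W^\top EW$ in $E$. By additivity of inertia, $E+M_0$ is positive semidefinite of rank $k$. Write it as $X_0X_0^\top$ with $k$ columns. Then $X_0^\top u=X_0^\top v=0$, so $S_0X_0=0$. Since $X_0X_0^\top\succeq E$, the inner rows of $X_0$ form a square matrix with least singular value at least $\sqrt\varsigma$.

\paragraph{Assembling the blocks.}
Write $r_\star=2q+\iota$ with $\iota\in\{0,1\}$. Since $r_\star\le r\le pq$, we can write $r-\iota=k_1+\dots+k_q$ with $1\le k_j\le p$. Take the direct sum of the corresponding blocks. If $\iota=1$, add one inner coordinate with $\theta=0$, $X_0=M_0=1$ and $E=S_0=0$.

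Now $\rank M_0=r_\star$, $X_0$ has $r$ columns, $E=\mathcal S\circ S_0\ne0$, and $S_0X_0=0$. The $r$ inner rows of $X_0$ still have least singular value at least $\sqrt\varsigma$. Let $v_1,\dots,v_q$ be the vectors $v$ of the blocks, extended by zeros.

\paragraph{The Hessian.}
For any $\dot X$, we have $Hv_j=X_0\dot X^\top v_j$. Inner and outer values of $\theta$ differ by at least $g_0$, so
\[
\varsigma\sum_j|\dot X^\top v_j|^2\le\sum_j\sum_{i\text{ inner}}(Hv_j)_i^2\le2\sum_{i\text{ inner}}\ \sum_{l\text{ outer}}H_{il}^2\le\frac{\mathcal Q(H)}{\cosh g_0}.
\]
Since $\varsigma\cosh g_0\ge8n^2$, the Hessian in \eqref{eq:sym} is at least
\[
\mathcal Q(H)-4n^2\sum_j|\dot X^\top v_j|^2\ge\tfrac12\mathcal Q(H).
\]
Lemma~\ref{lem:transfer} applies. In the original coordinates, the resulting loss equals $\frac12\|(M-tM_0-\lambda B^{-1})B^{1/2}\|_F^2$ up to a constant. This is a least-squares loss with input second moment $B$.\qed

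\subsection{Proof of Corollary~\ref{cor:crit}}

The right side of \eqref{eq:closed} is nondecreasing in $\kappa$ and $\chi$. Hence $r_{\rm crit}$ is at most $1$ plus $r_\star$ times that expression. Theorem~\ref{thm:lower} gives
\[
r_{\rm crit}\ge\max\{r_\star,\ r_\star T,\ p(\chi)\lfloor r_\star/2\rfloor\},
\]
where $p(\chi)$ is the largest integer allowed in (b), or zero if there is none. As $\chi\to\infty$, $p(\chi)\sim\log^2\chi/(8\pi^2)$. Also $(\kappa-1)^2\chi/16\le T\le(\kappa-1)^2\chi/4$. Taking $\eta=1$ gives the first claim. For the second, take the stated limit with $\eta$ fixed, and then let $\eta\to0$.\qed

\section{Proof of Corollary~\ref{cor:ce}}\label{app:ce}

The softmax covariance annihilates $\mathbf1$ and is positive definite on $\mathbf1^\perp$. The data set is finite and the ball $\|M\|_*\le\Lh(0)/\lambda$ is compact, so $0<\omega^-\le\omega^+<\infty$.

The loss is convex and nonnegative. At a stationary point, Lemma~\ref{lem:bal} gives $\ip{\nabla\Lh(M)}M=-\lambda\|M\|_*$. Convexity then yields $\Lh(0)\ge\Lh(M)+\lambda\|M\|_*$, so $M$ lies in the ball. So does $M_\star$, because $F_\lambda(M_\star)\le F_\lambda(0)$. Assumption~\ref{as:rip} therefore holds at every stationary point with $\alpha=\omega^-$ and $\beta=\omega^+$. Apply Theorem~\ref{thm:main}.\qed

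\section{Limitations}\label{app:lim}

The results assume a low-rank target and give no convergence rate. They improve on the isotropic theory when a Kronecker metric explains much of the curvature, and we have not measured $\kappa$ on pretrained networks. The lower bounds are worst-case statements: they use quadratic losses and targets that are small relative to the weight decay. The $\log^2\chi$ lower bound is proved only for $r_\star\ge2$ and takes effect only at very large $\chi$.

\end{document}
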